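# Optimal Sample Complexity for Graph Learning from Diffused Signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many diffused signals are needed to recover a graph exactly. The observations are independent snapshots $x=e^{-tL}z$, where $z$ is unobserved white Gaussian noise and $L$ is the Laplacian of an unknown simple graph with $n$ nodes and maximum degree at most $d$. For every $n,d,t$ and every error probability $\delta\le 1/8$, the minimax number of snapshots is, up to absolute constants,

$$
1+\frac{\log(n/\delta)}{t^2}+\frac{\sqrt d\,\log(8n/d)+\log(1/\delta)}{t}.
$$

Thus, at any fixed diffusion time, $\Theta(\sqrt n)$ snapshots are necessary and sufficient to learn an arbitrary graph, although the sample covariance matrix is then far from full rank. No condition on the spectrum, incoherence or connectivity is imposed. The upper bound combines a matrix inequality with a new count of the graphs that lie near a given graph in trace norm. It extends to smooth low-pass filters, to any known input covariance, and, for white inputs, to an unknown diffusion time. The result is statistical: the estimator that attains it uses exhaustive search.

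**Index Terms.** Graph learning, diffusion, sample complexity, minimax bounds, trace norm.

## I. Introduction

Many networks are seen only through quantities that have spread along their edges, such as heat, opinions or neural activity. A standard model treats each observation as a random input passed through a low-pass function of the graph Laplacian. Recovering the edges from such observations is a basic problem of graph learning [1].

Consider, for example, agents who repeatedly average their values with those of their neighbors. An observer records all the values once, after many rounds, and the experiment restarts from new initial values. The observer sees neither the initial values nor the intermediate rounds. How many experiments are needed to identify every link?

Algorithms for such models include heat-kernel dictionary learning [2], fitting to the eigenvectors of the sample covariance [3], [4], likelihood-based filter identification [5], and methods for colored inputs [6]. Finite-sample error bounds are available for consensus dynamics [7] and for convex programs based on stationarity [8], [9]. These bounds control the estimate through the error of the sample covariance. They involve the dimension or instance-dependent conditioning, and they have no matching lower bounds. Performance guarantees are among the open directions listed in [1]. To our knowledge, the optimal sample size has not been identified even for the heat kernel.

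More is known for Gaussian graphical models. Lower bounds appear in [10], and guarantees without a condition number appear in [11], [12]. Those results use a sparse precision matrix. Under heat diffusion the precision matrix $e^{2tL}$ is generally dense, and its condition number can be exponential in $td$. Results for an observed trajectory [13] use increments, which a snapshot does not provide.

We give matching upper and lower bounds in the number of nodes, the degree, the diffusion time and the confidence level. The upper bound has two ingredients. First, the divergence between two models is at least a mixed trace and Frobenius distance between their Laplacians. Second, few graphs lie within a given distance of any graph. We prove the latter by giving each node a sketch whose length is proportional to its share of the trace norm. This step produces the factor $\sqrt d$, where counting changed edges would give $d$. Regular expanders show that $\sqrt d$ is necessary.

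We apply the bounds to heat diffusion, consensus dynamics and resolvent filters. We also show that the rate fails for arbitrary real edge weights, and that recovery is impossible in general when the shape of the filter is unknown.

*Notations and Organization:* The trace norm and Frobenius norm are $\|\cdot\|_*$ and $\|\cdot\|_F$. Logarithms are natural, and $\asymp$ denotes equality up to constant factors. We write $\psi(y)=\min(y^2,|y|)$. The Bhattacharyya distance is $D(P,P')=-\log\int\sqrt{dP\,dP'}$.

Section II proves the two bounds. Section III discusses them and examines the assumptions. Section IV gives the applications, and Section V concludes.

## II. Sample Complexity of Graph Recovery

Subsection II-A defines the model. Subsection II-B bounds the divergence between two graphs, and Subsection II-C counts nearby graphs. The upper and lower bounds follow in Subsections II-D and II-E.

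### A. Problem Formulation and Filter Properties

Let $n\ge2$ and $1\le d\le n-1$. Let $\mathcal G$ be the set of simple unweighted graphs on $\{1,\dots,n\}$ with maximum degree at most $d$. The Laplacian $L_G$ of $G\in\mathcal G$ has its spectrum in $[0,2d]$. We observe $N$ independent copies of

$$
x=e^{-\phi(L_G)}z,\qquad z\sim\mathcal N(0,\Gamma). \tag{1}
$$

The matrix $\Gamma\succ0$ and the function $\phi\in C^2[0,2d]$ are known. For some $t>0$ and $M\ge1$, the filter satisfies:

- **P.1 (Steepness):** $t\le\phi'\le Mt$.
- **P.2 (Smoothness):** $|\phi''|\le Mt/d$.

Heat diffusion is the case $\phi(\lambda)=t\lambda$, with $M=1$. We denote the law of (1) by $P_G$.

Fix $0<\delta\le1/8$. Let $N^*$ be the least $N\ge1$ for which, when $\Gamma=I$, some estimator outputs $G$ with probability at least $1-\delta$ for every $G\in\mathcal G$. Define

$$
\ell=\log\frac{8n}{d},\qquad \Lambda=\sqrt d\,\ell,\qquad
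R=\frac{\log(n/\delta)}{t^2}+\frac{\Lambda+\log(1/\delta)}{t}.
$$

The function $y\mapsto y\log(8n/y^2)$ increases on $(0,\sqrt n\,]$. We will use this fact and the inequalities

$$
\ell\ge2,\qquad d\ell\ge\Lambda\ge\log(8n),\qquad R\,\psi(t)\ge\log(n/\delta). \tag{2}
$$

### B. Divergence Between Two Graphs

The first lemma is a statistical form of the exponential metric increasing property [14]. We include its proof to show that the input covariance drops out.

**Lemma 1 (Divergence of Filtered Gaussians).** *Let $\Phi,\Phi'$ be symmetric. Let $P=\mathcal N(0,e^{-\Phi}\Gamma e^{-\Phi})$ and $P'=\mathcal N(0,e^{-\Phi'}\Gamma e^{-\Phi'})$. Then*

$$
D(P,P')\ge\tfrac15\operatorname{Tr}\psi(\Phi-\Phi').
$$

*Proof.* Let $T=\Gamma^{-1/2}e^{\Phi}e^{-\Phi'}\Gamma^{1/2}$ have singular values $\sigma_1\ge\dots\ge\sigma_n$. The map $x\mapsto\Gamma^{-1/2}e^\Phi x$ sends the two laws to $\mathcal N(0,I)$ and $\mathcal N(0,TT^\top)$. Therefore

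$$
D(P,P')=\tfrac12\sum_i\log\cosh(\log\sigma_i).
$$

Let $\mu$ be the largest eigenvalue of $e^\Phi e^{-\Phi'}$. This matrix is similar to $T$, so $\mu\le\sigma_1$. Also $e^\Phi\preceq\mu e^{\Phi'}$. Operator monotonicity of the logarithm gives $\lambda_{\max}(\Phi-\Phi')\le\log\sigma_1$.

Apply the same argument on the $k$th exterior power. There $\wedge^k e^\Phi=e^{\Phi^{[k]}}$, where $\Phi^{[k]}$ is symmetric and linear in $\Phi$. Its largest eigenvalue is the sum of the $k$ largest eigenvalues of $\Phi$. With eigenvalues in decreasing order, we obtain

$$
\sum_{i\le k}\lambda_i(\Phi-\Phi')\le\sum_{i\le k}\log\sigma_i .
$$

Equality holds at $k=n$, by taking determinants. Thus $(\log\sigma_i)$ majorizes the spectrum of $\Phi-\Phi'$. The claim follows because $\log\cosh$ is convex and $\log\cosh y\ge\frac25\psi(y)$. ∎

For a symmetric matrix $\Delta$, define

$$
K_t(\Delta)=\min\{t\|X\|_*+t^2\|Y\|_F^2:\ X+Y=\Delta,\ X,Y\text{ symmetric}\}.
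$$

Splitting a symmetric matrix $Z$ according to whether its eigenvalues exceed one in magnitude gives

$$
Z=Z_1+Z_2,\qquad \operatorname{Tr}\psi(Z)=\|Z_1\|_*+\|Z_2\|_F^2. \tag{3}
$$

In particular, $\operatorname{Tr}\psi(s\Delta)\ge K_t(\Delta)$ whenever $s\ge t$. For nonlinear $\phi$ we use the classical Fourier criterion for operator Lipschitz functions [15].

**Lemma 2 (Separation of Graphs).** *For distinct $G,G'\in\mathcal G$,*

$$
D(P_G,P_{G'})\ge\frac{K_t(L_G-L_{G'})}{20M^2}\ge\frac{\psi(t)}{40M^2}.
$$

*Proof.* The inverse $f=\phi^{-1}$ is defined on an interval of length at most $2Mtd$. It satisfies $|f'|\le1/t$ and $|f''|\le M/(t^2d)$. Extend $f'$ to a function $\gamma$ on $\mathbb R$ that falls linearly to zero over a length $td$ on each side.

The same two bounds hold for $\gamma$ and $\gamma'$, and the support has length at most $4Mtd$. Hence $\|\gamma\|_2\|\gamma'\|_2\le4M^2/t^2$. Write $\gamma(y)=\int e^{\mathrm i\xi y}\hat\gamma(\xi)\,d\xi$. Cauchy–Schwarz with the weight $a^2+\xi^2$, followed by Plancherel's identity, gives

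$$
\|\hat\gamma\|_1^2\le\min_{a>0}\frac{a^2\|\gamma\|_2^2+\|\gamma'\|_2^2}{2a}\le\frac{4M^2}{t^2}.
$$

Put $\Phi=\phi(L_G)$, $\Phi'=\phi(L_{G'})$, and

$$
\mathcal T(Z)=\int\hat\gamma(\xi)\int_0^1e^{\mathrm i\xi v\Phi}\,Z\,e^{\mathrm i\xi(1-v)\Phi'}\,dv\,d\xi .
$$

By unitary invariance, $\mathcal T$ has norm at most $2M/t$ for both the trace norm and the Frobenius norm.

Use an eigenbasis of $\Phi$ on the left and one of $\Phi'$ on the right. Then $\mathcal T$ multiplies the entry associated with eigenvalues $\mu,\mu'$ by $\int_0^1f'(v\mu+(1-v)\mu')\,dv$, which is the divided difference of $f$. So $\mathcal T$ preserves real matrices, and $\mathcal T(\Phi-\Phi')=L_G-L_{G'}$.

Apply (3) to $\Phi-\Phi'$, and let $X,Y$ be the symmetric parts of $\mathcal T(Z_1),\mathcal T(Z_2)$. This shows that

$$
K_t(L_G-L_{G'})\le4M^2\operatorname{Tr}\psi(\Phi-\Phi'),
$$

and Lemma 1 gives the first inequality.

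Finally, $L_G-L_{G'}$ has an off-diagonal entry equal to $\pm1$. In any symmetric decomposition, $X$ or $Y$ has magnitude at least $1/2$ there. Hence $\|X\|_*\ge1$ or $\|Y\|_F^2\ge1/2$, and $K_t\ge\psi(t)/2$. ∎

### C. Counting Nearby Graphs

Two Laplacians can differ in about $d^2$ entries while their difference has trace norm $O(d)$. Counting graphs by the number of changed edges is therefore wasteful. We measure a difference instead by

$$
\kappa(\Delta)=\min\{\Lambda\|X\|_*+(\log n)\|Y\|_F^2:\ X+Y=\Delta,\ X,Y\text{ symmetric}\}.
$$

The next proof estimates inner products from the signs of random projections. This device comes from [16], [17], and it is applied to factorization norms in [18]. Here the sketches have unequal lengths, and each pair of nodes compares only as many signs as the shorter sketch contains.

**Theorem 1 (Number of Nearby Graphs).** *For every $G\in\mathcal G$ and $u\ge0$,*

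$$
\#\{G'\in\mathcal G:\kappa(L_G-L_{G'})\le u\}\le e^{1500u}. \tag{4}
$$

*Consequently, with $c_0=12000$, every symmetric matrix $B$ satisfies*

$$
\sum_{G'\in\mathcal G}e^{-c_0\kappa(B-L_{G'})}\le2. \tag{5}
$$

*Proof.* The case $u=0$ is immediate. Let $u>0$ and $r=u/\Lambda$. For a graph $G'$ counted in (4), write

$$
\Delta=L_G-L_{G'}=X+Y,\qquad\|X\|_*\le r,\qquad\|Y\|_F^2\le u/\log n .
$$

Take a spectral decomposition $X=\sum_k\xi_kq_kq_k^\top$, and set

$$
a_i=\big(\sqrt{|\xi_k|}\,q_k(i)\big)_k,\qquad
b_i=\big(\operatorname{sgn}(\xi_k)\sqrt{|\xi_k|}\,q_k(i)\big)_k .
$$

Then $X_{ij}=\langle a_i,b_j\rangle$. The numbers $p_i=\|a_i\|^2=\|b_i\|^2$ satisfy $\sum_ip_i\le r$. We describe $G'$ by a record with five parts and count the possible records.

*Part 1: exceptional pairs.* Call a pair of distinct nodes exceptional if $|Y_{ij}|\ge1/4$. There are at most $8u/\log n$ such pairs. Record them, together with their edge status in $G'$. A list with $\lfloor8u/\log n\rfloor$ slots suffices, and each slot has at most $n^2$ values, including a blank. This gives at most $e^{16u}$ possibilities.

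*Part 2: heavy nodes.* Call $i$ heavy if $p_i>\sqrt d$. There are at most $r/\sqrt d$ heavy nodes. Record each one with its neighborhood in $G'$. By (2), a slot has at most $2n(en/d)^d\le e^{2d\ell}$ values. This gives at most $e^{2u}$ possibilities.

*Part 3: active nodes.* Put $\rho=\min(r,\sqrt d)$, so that every non-heavy node has $p_i\le\rho$. Call a non-heavy node active if $p_i\ge1/(2\rho)$.

Suppose that $\{i,j\}$ is not exceptional, that neither node is heavy, and that $\Delta_{ij}\ne0$. Then $p_ip_j\ge X_{ij}^2>9/16$, so both nodes are active.

Record the set of active nodes, which has size at most $2r\rho$. With $\theta=\rho^2/n\le1$, the number of such sets is at most $\theta^{-2r\rho}(1+\theta)^n$. Its logarithm is at most

$$
2r\rho\log(n/\rho^2)+\rho^2\le2r\rho\log(8n/\rho^2)\le2r\Lambda=2u .
$$

*Part 4: sketches.* Let $\beta=32\pi^2$. For each active node, put

$$
k_i=\lceil\beta\Lambda p_i\rceil,\qquad\bar p_i=k_i/(\beta\Lambda).
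$$

Since $\Lambda p_i\ge1$, we have $p_i\le\bar p_i\le2p_i$. Hence $\sum_ik_i\le2\beta u$.

Append two coordinates to the vectors. Use the first to bring each $\|a_i\|^2$ up to $\bar p_i$, and the second to do the same for $\|b_i\|^2$. The products $\langle a_i,b_j\rangle$ do not change.

Draw independent standard Gaussian vectors $g_1,g_2,\dots$. For each active node, record the word

$$
\big(\operatorname{sgn}\langle g_s,a_i\rangle,\ \operatorname{sgn}\langle g_s,b_i\rangle\big)_{s=1}^{k_i}.
$$

Concatenate the words in node order, mark the last letter of each, and pad with blanks. There are at most $9^{2\beta u}$ resulting strings. The string determines every $k_i$. The vectors $g_s$ are not recorded and will not be needed for decoding.

For active $i<j$, let $\nu_{ij}$ be the fraction of indices $s\le\min(k_i,k_j)$ at which $\langle g_s,a_i\rangle$ and $\langle g_s,b_j\rangle$ differ in sign. The mean of $\pi\nu_{ij}$ is the angle between $a_i$ and $b_j$. Define

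$$
\hat X_{ij}=\sqrt{\bar p_i\bar p_j}\cos(\pi\nu_{ij}),\qquad
w_{ij}=\frac{2\Lambda}{\max(\bar p_i,\bar p_j)}.
$$

Both quantities are determined by the record. Since the cosine is 1-Lipschitz, Hoeffding's inequality gives

$$
\Pr\big(|\hat X_{ij}-X_{ij}|\ge\tfrac14\big)
\le2\exp\Big(-\frac{\min(k_i,k_j)}{8\pi^2\bar p_i\bar p_j}\Big)=2e^{-2w_{ij}}. \tag{6}
$$

*Part 5: corrections.* Let $\mathcal E$ be the set of active pairs for which the event in (6) occurs. Put $y_i=2\sqrt d/\bar p_i\ge1$. Since $e^{-\ell y_i}\le e^{-\ell}/y_i$,

$$
W:=\sum_{i<j\text{ active}}e^{-w_{ij}}
\le n\sum_{i\text{ active}}e^{-\ell y_i}
\le\frac{\sqrt d}{16}\sum_{i\text{ active}}\bar p_i\le u .
$$

By (6) and the inequality $2we^{-w}\le1$, the expectation of $\sum_{\mathcal E}w_{ij}$ is at most $W$. Fix a realization of the Gaussian vectors for which $\sum_{\mathcal E}w_{ij}\le u$. Record $\mathcal E$ and the edge status of its pairs. Given the earlier parts, the number of possibilities is at most

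$$
e^u\prod_{i<j\text{ active}}(1+2e^{-w_{ij}})\le e^{u+2W}\le e^{3u}.
$$

*Decoding.* The status of a pair is recorded if the pair is exceptional, has a heavy endpoint, or lies in $\mathcal E$. Any other pair with an endpoint that is not active has $\Delta_{ij}=0$, by Part 3. Every remaining pair satisfies $|\hat X_{ij}-\Delta_{ij}|<1/2$, so rounding gives the integer $\Delta_{ij}$.

Thus $G$ and the record determine $G'$. Since $16+2+2+2\beta\log9+3<1500$, we have proved (4).

For (5), order the graphs so that $u_j=\kappa(B-L_{G_j})$ is nondecreasing. The definition gives $\kappa(\Delta-\Delta')\le2\kappa(\Delta)+2\kappa(\Delta')$. Hence $\kappa(L_{G_1}-L_{G_i})\le4u_j$ for all $i\le j$, and (4) yields $j\le e^{6000u_j}$. The sum in (5) is therefore at most $\sum_jj^{-2}<2$. ∎

### D. Upper Bound

We combine these results through a union bound for maximum likelihood, as is done for Ising models in [19].

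**Theorem 2 (Sufficient Number of Snapshots).** *Assume P.1 and P.2, and let $\Gamma\succ0$ be arbitrary and known. If $N\ge40c_0M^2R$, the maximum likelihood estimator over $\mathcal G$ recovers every $G\in\mathcal G$ with probability at least $1-\delta$.*

*Proof.* Fix $G'\ne G$ and write $D=D(P_G,P_{G'})$. Apply Markov's inequality to the square root of the likelihood ratio. It shows that $G'$ has likelihood at least that of $G$ with probability at most $e^{-ND}$.

Since $Rt\ge\Lambda$ and $Rt^2\ge\log n$, we have $RK_t\ge\kappa$. Lemma 2 and (2) now give

$$
\tfrac12ND\ge c_0\kappa(L_G-L_{G'}),\qquad
\tfrac12ND\ge\tfrac{c_0}{2}\log(n/\delta).
$$

Summing over $G'$ with (5) bounds the error probability by $2(\delta/n)^{c_0/2}\le\delta$. ∎

### E. Lower Bound

We use two published facts about regular graphs.

- There are absolute constants $C_0,n_0$ with the following property. For even $v\ge n_0$ and $3\le k\le v/2$, at least half of the labeled $k$-regular graphs on $v$ nodes have second largest adjacency eigenvalue at most $C_0\sqrt k$. This follows from [20] for $k\le v^{2/3}$ and from [21] for larger $k$.
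- An $a$-regular bipartite graph with $m$ nodes on each side has at least $m!(a/m)^m\ge(a/e)^m$ perfect matchings. This follows from the Egorychev–Falikman theorem [22].

**Theorem 3 (Necessary Number of Snapshots).** *Under P.1, we have $N^*\ge cR/M^2$ for an absolute constant $c>0$. Hence, under P.1 and P.2,*

$$
N^*\asymp1+\frac{\log(n/\delta)}{t^2}+\frac{\sqrt d\,\log(8n/d)+\log(1/\delta)}{t}, \tag{7}
$$

*with constants that depend only on $M$.*

*Proof.* Let $\Gamma=I$. Suppose that $\bar L$ commutes with $L_G$ and that $0\preceq\bar L\preceq L_G$. Put $Q=\mathcal N(0,e^{-2\phi(\bar L)})$. In a common eigenbasis, let $y_i=\phi(\lambda_i)-\phi(\bar\lambda_i)\ge0$. Then

$$
\mathrm{KL}(P_G\|Q)=\tfrac12\sum_i(e^{-2y_i}-1+2y_i)
\le\sum_i\psi(y_i)\le\sum_i\psi\big(Mt(\lambda_i-\bar\lambda_i)\big). \tag{8}
$$

Suppose that $N$ snapshots suffice. If $J$ graphs each have divergence at most $b$ from a common law $Q$, Fano's inequality [23] gives

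$$
\tfrac78\log J\le Nb+\log2. \tag{9}
$$

*Single edges.* Take $\bar L=0$. By (8), each graph with one edge has divergence at most $b=4M^2\psi(t)$ from the empty graph. The Bretagnolle–Huber inequality [23] gives $2\delta\ge\frac12e^{-Nb}$, so

$$
Nb\ge\log\frac1{4\delta}\ge\tfrac13\log\frac1\delta\ge\log2 .
$$

Combining this with (9) for $J=\binom n2$ yields

$$
N\ge\frac{c_1\log(n/\delta)}{M^2\min(t,t^2)} \tag{10}
$$

for an absolute $c_1>0$. It remains to obtain the term $\Lambda/t$. For bounded $d$ it follows from (10), so we may assume that $d$ exceeds a large absolute constant.

*Expanders.* Put $m=\lfloor n/2\rfloor$ and $k=\lfloor d/40\rfloor\le m/20$. Choose $k$ disjoint perfect matchings of $K_{m,m}$ in succession. Each step has at least $((m-k)/e)^m$ choices, and each resulting graph arises at most $(k!)^m$ times. The number of $k$-regular graphs on $2m$ nodes is therefore at least

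$$
\Big(\frac{m-k}{ek}\Big)^{mk}\ge\Big(\frac{4n}{d}\Big)^{mk}\ge e^{2mk\ell/3}.
$$

Among all $k$-regular graphs on these nodes, keep those with second adjacency eigenvalue at most $C_0\sqrt k$. Add an isolated node if $n$ is odd. This leaves $J\ge\frac12e^{2mk\ell/3}$ members of $\mathcal G$.

Let $\Pi$ project onto the zero-sum vectors supported on the $2m$ nodes, and put $\bar L=(k-C_0\sqrt k)\Pi$. For every retained graph, $\bar L$ commutes with $L_G$ and $0\preceq\bar L\preceq L_G$. By (8),

$$
\mathrm{KL}(P_G\|Q)\le Mt\operatorname{Tr}(L_G-\bar L)\le(2C_0+1)Mt\,m\sqrt k .
$$

Now (9) gives $N\ge c_2\Lambda/(Mt)$ for an absolute $c_2>0$. Together with (10), this proves the lower bound. Theorem 2 then gives (7). ∎

## III. Discussion and Special Cases

Subsection III-A interprets the rate. Subsection III-B removes knowledge of the diffusion time, and Subsection III-C shows why the remaining assumptions matter.

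### A. Discussion

*1) Three regimes:* Fix $\delta$ and $M$, and suppose that $d\le n^{0.99}$. Then (7) reads as follows.

| Diffusion time | Order of $N^*$ |
|---|---|
| $t\le d^{-1/2}$ | $(\log n)/t^2$ |
| $d^{-1/2}\le t\le\sqrt d\log n$ | $(\sqrt d\log n)/t$ |
| $t\ge\sqrt d\log n$ | $1$ |

In the first regime, the obstacle is locating a single edge. In the second, an expander has entropy of order $nd\log n$, while each snapshot supplies $O(nt\sqrt d)$ nats about it.

*2) Precision:* The model has no measurement noise, and the second regime uses the low-order digits of the data. If each coordinate is stored in $b$ bits, the count in Theorem 3 and Fano's inequality force $Nb=\Omega(d\ell)$ for large $d$. The factor $\sqrt d$ therefore cannot be attained with a fixed number of bits per coordinate.

*3) Computation:* For heat diffusion with $\Gamma=I$ and $t\le1/(20d)$, the rate is attained in polynomial time. Let $A$ be the adjacency matrix. Off-diagonal entries of $L_G^k$ have magnitude at most $k(2d)^{k-1}$, so for $i\ne j$,

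$$
|(e^{-2tL_G})_{ij}-2tA_{ij}|\le2t(e^{4td}-1)\le t/2 .
$$

All variances are at most one. By Bernstein's inequality, thresholding the sample covariance at $t$ succeeds with $O(t^{-2}\log(n/\delta))$ snapshots. We do not give an efficient algorithm for larger $t$.

### B. Unknown Diffusion Time

**Theorem 4 (Recovery with Unknown Time).** *Let $x=e^{-sL_G}z$ with $z\sim\mathcal N(0,I)$, where $s\ge t$ is unknown and common to all snapshots. If $N\ge40c_0R$, an estimator that does not use $s$ recovers every $G\in\mathcal G$ with probability at least $1-\delta$.*

*Proof.* Put $\eta=\delta/(3d\sqrt{nN})$ and $s_j=t+(j-1)\eta$ for $j\ge1$. Score a pair $(j,G)$ by $j^{-4}$ times its likelihood, and output the graph of a pair with the highest score.

Choose $j$ with $s_j\le s<s_j+\eta$. If $G$ is empty, its law does not depend on time, and we take $j=1$. As in (8), the divergence per snapshot from time $s$ to time $s_j$ is at most $4nd^2\eta^2$. By Pinsker's inequality, replacing $s$ by $s_j$ changes probabilities by less than $\delta/2$. We make this replacement.

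A competitor $(j',G')$ scores at least as high as $(j,G)$ with probability at most $(j/j')^2e^{-ND}$, where $D$ is the distance between their laws. These bounds are summable, so a highest score exists almost surely. By Lemma 1 and (3),

$$
\tfrac12ND\ge c_0\,\kappa\big((s_j/s_{j'})L_G-L_{G'}\big).
$$

If $G'\ne G$, the matrix $s_jL_G-s_{j'}L_{G'}$ has an entry of magnitude at least $s_j/2$:

- An edge of $G$ that is missing from $G'$ gives magnitude $s_j$.
- If $G$ is a nonempty proper subgraph of $G'$, both $|s_j-s_{j'}|$ and $s_{j'}$ occur.
- If $G$ is empty, the magnitude $s_{j'}\ge s_1$ occurs.

Some eigenvalue is at least as large in magnitude, so Lemma 1 gives $D\ge\psi(s_j)/20$.

Put $y=N\psi(s_j)$. By (2), $y\ge40c_0\log(n/\delta)$. Since $s_j\sqrt N\le1+y$, we also have $j\le3n^{3/2}(2+y)/\delta$. Summing over $G'$ with (5), and then over $j'$, bounds the error probability by

$$
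4j^2e^{-y/40}\le36n^3\delta^{-2}(2+y)^2e^{-y/40}\le\delta/2 .\qquad∎
$$

### C. Role of the Assumptions

*1) The shape of the filter:* An unknown low-pass filter can make recovery impossible. Replace each node of a 5-cycle by two twins, and each edge by a copy of $K_{2,2}$. Call this graph $G$, and obtain $G'$ by also joining each pair of twins.

On vectors that are constant on twins, the two Laplacians agree and have eigenvalues $0$ and $5\pm\sqrt5$. On the orthogonal complement they equal $4I$ and $6I$. Both 4 and 6 lie strictly between $5-\sqrt5$ and $5+\sqrt5$. Hence a smooth $\phi$ with $\phi'>0$ satisfies $e^{-\phi(L_G)}=e^{-L_{G'}}$.

*2) Real edge weights:* The rounding step in Theorem 1 reflects a real distinction between unweighted and weighted graphs.

**Theorem 5 (Weighted Graphs).** *Let $d\ge4$, $t>0$, $\Gamma=I$ and $N\le d-3$. Consider heat diffusion on graphs of maximum degree at most $d$ whose edge weights are arbitrary real numbers at least one. Every estimator of the edge set has worst-case error probability at least $1/2$.*

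*Proof.* Use $m=d+1$ nodes and isolate the others. Let $V$ be the space of zero-sum vectors on these nodes, with projection $\Pi$. Let $V_0\subset V$ consist of the vectors that vanish at nodes 1 and 2, so that $\dim V_0=d-2$.

Let $q_0\perp V_0$ be the unit vector proportional to $e_1+e_2-\frac2m\mathbf 1$. Draw $\omega$ uniformly from the unit sphere of $V_0$, and put $q=\sqrt{1-\eta^2}\,q_0+\eta\omega$. The product $a=q(1)q(2)>0$ is deterministic. For a small fixed $\eta>0$, it exceeds $q(i)q(j)$ by a fixed margin for every other pair of distinct nodes.

For $\theta\in\{1,\frac12\}$, consider

$$
L=\mu\,(ma\Pi+\theta qq^\top).
$$

This is a Laplacian with weights $\mu(a-\theta q(i)q(j))$. The edge $\{1,2\}$ is absent exactly when $\theta=1$. All nonzero weights are at least one when $\mu$ is large.

The components of the data orthogonal to $V$ carry no information. Multiply the components in $V$ by $e^{t\mu ma}$, and collect them in a $d\times N$ matrix $\Xi$. With $\varepsilon=e^{-t\mu\theta}$, its density relative to the standard Gaussian law is

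$$
\mathbb E_q\Big[\varepsilon^{-N}\exp\big(-\tfrac12(\varepsilon^{-2}-1)\|\Xi^\top q\|^2\big)\Big].
$$

Since $N<\dim V_0$, for almost every $\Xi$ the vector $\Xi^\top q$ has a density $f_\Xi$. This density is continuous except possibly on the boundary of an ellipsoid, and for almost every $\Xi$ that boundary misses the origin. As $\mu\to\infty$, the displayed density therefore converges almost everywhere to $(2\pi)^{N/2}f_\Xi(0)$.

This limit has Gaussian expectation one. Indeed, integrating first over $\Xi^\top q_0$ gives

$$
\mathbb E f_\Xi(0)=\mathbb E\,\varphi(\eta\,\Xi^\top\omega)=(2\pi)^{-N/2},
$$

where $\varphi$ is the density of $\mathcal N(0,(1-\eta^2)I_N)$. By Scheffé's lemma, the laws for the two values of $\theta$ converge in total variation to the same limit. The two error probabilities of any test thus sum to at least $1-o(1)$. ∎

## IV. Applications

We evaluate (7) for three common filters, with $\delta$ fixed.

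### A. Heat Diffusion on Arbitrary Graphs

Taking $d=n-1$ removes the degree restriction and gives

$$
N^*\asymp1+\frac{\log n}{t^2}+\frac{\sqrt n}{t}.
$$

At constant $t$, all $\binom n2$ edge indicators are recovered from $\Theta(\sqrt n)$ snapshots. By comparison, the logarithm of the sample covariance is undefined for $N<n$. A single snapshot suffices once $t$ exceeds a constant multiple of $\sqrt n$. By Theorem 2, these upper bounds also hold for colored inputs, as in [6], whatever the condition number of the known input covariance.

### B. Consensus Dynamics

After $F$ rounds of averaging with step size $\epsilon\le1/(4d)$, the state is $x=(I-\epsilon L_G)^Fz$. Here $\phi(\lambda)=-F\log(1-\epsilon\lambda)$ satisfies P.1 and P.2 with $t=F\epsilon$ and $M=2$. For $\epsilon=1/(4d)$,

$$
N^*\asymp1+\frac{d^2\log n}{F^2}+\frac{d^{3/2}\log(8n/d)}{F}.
$$

This answers the question posed in the introduction for every degree and every number of rounds.

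### C. Resolvent Filters

The filter $(I+\epsilon L_G)^{-F}$, with $F>0$ and $\epsilon\le1/(2d)$, satisfies P.1 and P.2 with $t=F\epsilon/2$ and $M=2$. For $F=1/2$ the observations form a Gaussian Markov random field with precision matrix $I+\epsilon L_G$. In that case (7) gives $N^*\asymp\epsilon^{-2}\log n$, in agreement with the known rate for attractive models [10], [12]. The formula also covers large $F$, where the precision matrix is no longer sparse.

## V. Conclusion

We have determined, up to constants, the number of diffused Gaussian signals needed to recover an unweighted graph. The formula holds for all sizes, degrees and diffusion times, and its dependence on the degree is $\sqrt d$ up to the stated logarithm. The upper bound follows from a count of graphs in trace norm, and expanders give the matching lower bound.

Three questions remain open: whether a polynomial-time estimator attains the rate for long diffusions, what the optimal rate is for real edge weights, and how measurement noise changes it.
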